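# Trace-Norm Tomography of Matrix Product Density Operators Requires Quadratic Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state that is a matrix product operator (MPO) of constant bond dimension can be recovered in the Frobenius norm from polynomially many copies, each measured on its own. For highly mixed states that norm carries almost no information, and the operationally meaningful error is the trace norm. Existing lower bounds for the trace norm become vacuous once the experimenter can store a single copy of the state.

In this paper we determine, up to logarithmic factors, how much quantum memory is needed. Recovering all MPO states of bond dimension $r\ge4$ to trace-norm error $\epsilon$ from polynomially many copies requires $\tilde\Omega(n^2r^2/\epsilon^2)$ qubits of memory. This holds with arbitrary adaptive operations, a memory that never decoheres, and unlimited classical storage and computation. The bound is attained by storing $\tilde O(nr^2/\epsilon^2)$ copies and measuring them together. At bond dimension four and constant accuracy, a memory of $n^{2-\delta}$ qubits forces $\exp(\tilde\Omega(n^\delta))$ copies, for every $0<\delta\le1$. The hard states are mixtures of product states.

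## I. Introduction

Quantum state tomography (QST) reconstructs a density matrix from measurements on copies of the state. Without prior knowledge its cost is exponential in the number $n$ of qubits, so QST of a large device must rely on structure. For pure states in one dimension this works well: a matrix product state can be learned from polynomially many copies, processed one at a time [2].

Noisy devices produce mixed states, for which the corresponding model is the matrix product operator (MPO). An MPO of bond dimension $r$ has $O(nr^2)$ parameters. Qin, Jameson, Gong, Wakin and Zhu [1] proved that polynomially many randomized single-copy measurements recover every such state in the Frobenius norm, and later work made the number of copies nearly linear in $n$ [3]. Reconstruction from local data is also possible under invertibility or conditioning assumptions [4], [5].

However, any two states of exponentially small purity are exponentially close in the Frobenius norm, even when they are perfectly distinguishable. To predict the outcomes of experiments one needs the trace norm, and it was conjectured in [1] that the recovery guarantee extends to it.

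For single-copy measurements there is an obstacle. The states $(I+\theta P)/2^n$, with $P$ a Pauli string, have bond dimension two. At constant $\theta$, an experimenter with $m$ qubits of quantum memory needs $\Omega(2^{(n-m)/3})$ copies to learn them [6]. This obstacle is fragile, because one stored copy allows Bell measurements, which learn these states from polynomially many copies [7]. It leaves open that a few stored copies could suffice for all MPOs.

> **Question:** How much quantum memory is needed to reconstruct an arbitrary MPO state in the trace norm from $\mathrm{poly}(n)$ copies?

### A. Main results

We show that one must be able to hold almost as many copies as a fully collective protocol uses in total.

**Theorem 1** (informal version of Theorems 3 and 5). *Let $r\ge4$ and $1/\epsilon\ge3$ be at most polynomial in $n$. To recover every $n$-qubit MPO state of bond dimension $r$ to trace-norm error $\epsilon$ from $\mathrm{poly}(n)$ copies, a quantum memory of $\tilde\Theta(n^2r^2/\epsilon^2)$ qubits is necessary and sufficient.*

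*The first contribution, in Section III, is a family of MPO observables whose tensor powers cannot be compressed.* To retain the signal in the $j$-th tensor power, a channel must keep $\tilde\Omega(nj)$ qubits, however much classical data it records. The obvious candidates lack this property. Tensor powers of Pauli strings fit into $n$ qubits, and tensor powers of products of single-qubit observables fit into $O(n\log j)$ qubits by Schur–Weyl duality.

*The second contribution, in Section IV, is a tradeoff between memory and copies.* For $T$ copies and constant accuracy it reads
$$\log T=\tilde\Omega\big(\min\{n,\;n^2r^2/m\}\big).$$
For protocols that measure separate batches of copies, the transition is abrupt. Batches of $\tilde O(nr^2/\epsilon^2)$ copies suffice, while batches smaller by a polylogarithmic factor force $\exp(\tilde\Omega(n))$ copies.

The lower bounds already hold for distinguishing an MPO state from the maximally mixed state. They extend to qudits by embedding a qubit in each site.

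### B. Related work involving quantum memory

Our model is that of Chen, Cotler, Huang and Li [6]. Their bound and the later bounds in [9]–[12] concern memories of at most about one copy. Memory thresholds proportional to $n$ have been found for testing local-unitary equivalence [13]. For constant-bond-dimension states, Goldar et al. [8] prove an exponential lower bound against nonadaptive single-copy measurements. We know of no earlier result that excludes MPO tomography with $O(n)$ qubits of memory and polynomially many copies.

Nöller et al. [14] construct tasks that need any of infinitely many batch sizes. Li [15] uses their construction to show that shadow tomography of $M$ observables can need batches of size $\Omega(\log M)$. In that model no quantum information survives between batches. Raz's quadratic memory bound for parity learning [16] and its quantum extension [17] charge for all storage, whereas classical storage is free here.

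Several ingredients of our proof have precedents. The expansion (7) is the decomposition that Forbes and Kelley [18] use for branching programs. Lemma 2 is a collision-entropy argument in the spirit of entanglement sampling [19]. Lemma 3 is related to the small-bias channels of Ambainis and Smith [20], and it obtains limited independence from table lookups as in Siegel's hashing [21].

### C. Notation

We write $[N]=\{1,\dots,N\}$ and $\langle A,H\rangle=\operatorname{tr}(A^\dagger H)$. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. The Pauli matrices are $\sigma=(X,Y,Z)$. Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim$ hide universal constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(nr/\epsilon)$. Throughout,
$$L=\log r\cdot\log(nr).$$
No attempt is made to optimize constants.

## II. Basic Concepts for Tomography with Quantum Memory

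### A. Matrix product operators

A matrix $\rho$ on $n$ qubits is an MPO of bond dimension at most $r$ if
$$\rho(i_1\cdots i_n,\,j_1\cdots j_n)=C_1^{i_1,j_1}\cdots C_n^{i_n,j_n},$$
where each factor has at most $r$ rows and columns, the first being a row and the last a column. Equivalently [22], across each cut of the chain, $\rho$ is a sum of at most $r$ tensor products. We call the least number of terms the *rank* at that cut. Let $\mathbb S_r$ be the set of density matrices of bond dimension at most $r$.

### B. Protocols

**Definition 1.** An *$(m,T)$ protocol* has an $m$-qubit memory and an unlimited classical record. In each of $T$ rounds it receives a fresh copy of $\rho$ and applies an arbitrary quantum instrument, chosen according to the record, to the memory and the copy. The instrument returns an $m$-qubit memory and a classical outcome, which is appended to the record. The output $\hat\rho$ is a function of the final record. The protocol *learns $\mathbb S_r$ to accuracy $\epsilon$* if, for every $\rho\in\mathbb S_r$, we have $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$.

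Workspace within a round is free, and the last instrument may measure the memory. As usual we take outcome sets to be finite.

**Definition 2.** An *$m$-qubit compression* is a quantum channel $\Phi=\bigoplus_y\Phi_y$ in which each $\Phi_y$ is completely positive and takes values in the $2^m\times2^m$ matrices.

The first $t$ rounds of an $(m,T)$ protocol form an $m$-qubit compression. A measurement is a $0$-qubit compression.

## III. Incompressibility of Matrix Product Operators

### A. A random family of MPO states

Let $r\ge4$ and let $N=2^\nu$ be the largest power of two with $6N<r^2$. Then $N\ge\max\{2,r^2/12\}$. Put
$$\ell=\lceil5\log_2(2nr^2)\rceil+512,\qquad B=\Big\lfloor\frac{n}{(\ell+1)\nu+1}\Big\rfloor .$$
We assume that $n/L$ exceeds a large constant, so that $B\gtrsim n/L$.

Divide the chain into $B$ blocks and some leftover qubits. From left to right, a block consists of $\ell$ *key* registers $x_1,\dots,x_\ell\in[N]$, one *address* register $a\in[N]$, and one *target* qubit. Each register has $\nu$ qubits.

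The random *secret* $u$ consists of independent uniform tables $f_{b,i}:[N]\to\{0,1\}$ and independent uniform unit vectors $w_{b,a}\in\mathbb R^3$, for $b\in[B]$, $i\in[\ell]$ and $a\in[N]$. In block $b$ define
$$\beta_b(x)=\bigoplus_{i=1}^{\ell}f_{b,i}(x_i),\qquad
O_b=\sum_{x,a}|x,a\rangle\langle x,a|\otimes\begin{cases}Z,&\beta_b(x)=0,\\ w_{b,a}\cdot\sigma,&\beta_b(x)=1.\end{cases}$$
Let $O_u=\bigotimes_bO_b$, with the identity on the leftover qubits. For $0<\theta\le1$ set
$$\rho_0=I/2^n,\qquad \rho_u=(I+\theta O_u)/2^n. \tag{1}$$

**Lemma 1.** *For every $u$, the state $\rho_u$ belongs to $\mathbb S_r$, is a mixture of product states, and satisfies $\|\rho_u-\rho_0\|_1=\theta$.*

*Proof.* The matrix $O_u$ is Hermitian and traceless, squares to $I$, and has an eigenbasis of product vectors. This gives everything except the bond dimension. Write
$$O_b=I\otimes G_++D_1\otimes\cdots\otimes D_\ell\otimes G_-,$$
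where $D_i=\operatorname{diag}((-1)^{f_{b,i}})$ and $G_\pm=\frac12\sum_a|a\rangle\langle a|\otimes(Z\pm w_{b,a}\cdot\sigma)$.

At a cut among the key qubits the rank is at most $1+\sqrt N$. At a later cut with $q$ address qubits to its left, it is at most $\min\{2\cdot2^q,\,3\cdot2^{\nu-q}\}$. Both bounds are at most $\sqrt{6N}<r$. Adding the identity raises the rank by at most one. ∎

### B. Compressions and Pauli strings

Consider $T$ copies. For $S\subseteq[T]$, let $O_u^S$ act as $O_u$ on the copies in $S$ and as the identity on the others.

These matrices are diagonal on all non-target qubits. We may therefore regard those qubits as holding a uniformly random classical value $\lambda$, independent of $u$, which we call the *labels*. Given $\lambda$, let $O_{u,\lambda}^S$ be the resulting operator on the $BT$ targets. The targets are indexed by *sites* $(t,b)\in[T]\times[B]$.

For a Pauli string $P$ on the targets, let $R(P)\subseteq[T]$ be the set of copies on which $P$ has fewer than $B/16$ nonidentity factors. The next lemma attaches a random Pauli string to any compression. One can think of $R(P)$ as the set of copies that the compression retains.

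**Lemma 2.** *Let $T\le2^{B/4}$ and let $\Phi$ be an $m$-qubit compression of the $BT$ targets. There are matrices $A_y\succeq0$ with $\sum_y\|A_y\|_F^2=1$ such that, for every Hermitian $H$,*
$$\|\Phi(2^{-BT}H)\|_1^2\le\sum_y\langle A_y,HA_yH\rangle. \tag{2}$$
*Moreover, the probability distribution $\mu(P)=2^{-BT}\sum_y|\operatorname{tr}(PA_y)|^2$ satisfies*
$$\mathbb E_{P\sim\mu}\binom{|R(P)|}{s}\le2^{m-Bs/4}\qquad(s\ge1). \tag{3}$$

The proof is in Appendix A. We next show that averaging over the secret suppresses the signal of the copies that are not retained. Given $S,S'\subseteq[T]$, say that $P$ *exposes* the copies in
$$(S\cup S')\setminus\big(S\cap S'\cap R(P)\big).$$
Fix $c_1=2^{-192}$, $c_2=2^{-18}$ and $c_3=c_1c_2/48$.

**Lemma 3.** *Let $T\le2^B$ and $|S\cup S'|\le2nr^2$, and let $\kappa$ be an integer with $1\le\kappa\le1+c_1N$. For all $\lambda$ outside a set of probability at most $2e^{-c_2\kappa B}$, every matrix $A$ on the targets satisfies*
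$$\big|\mathbb E_u\langle A,\,O_{u,\lambda}^SA\,O_{u,\lambda}^{S'}\rangle\big|\le3e^{-c_2\kappa B}\|A\|_F^2+3\sum_{P}2^{-BT}|\operatorname{tr}(PA)|^2,$$
*where the sum is over the strings $P$ that expose fewer than $\kappa$ copies.*

The proof is in Appendix B. The exponent $\kappa B$ can reach the order of $BN=\tilde\Theta(nr^2)$, which is the number of parameters of the MPO. This is the source of the sharp dependence on $r$.

### C. Incompressibility of tensor powers

Define
$$\Delta_j(m)=\sup_{\Phi,\mathcal S}\ \mathbb E_u\Big\|\Phi\Big(2^{-nT}\sum_{S\in\mathcal S}O_u^S\Big)\Big\|_1,$$
where $\Phi$ ranges over $m$-qubit compressions of $T$ copies and $\mathcal S$ ranges over families of $j$-element subsets of $[T]$.

**Theorem 2.** *Let $T\ge20$ and $\log T\le c_3B$, and suppose*
$$1\le j\le j_*:=\Big\lfloor\frac{c_1c_2BN}{12\log T}\Big\rfloor .$$
*If $m\le Bj/16$, then*
$$\Delta_j(m)\le4\,T^{-2j}e^{-c_2B/4}. \tag{4}$$
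*If $\log^2T\le c_3B$, then for every $m$,*
$$\Delta_j(m)\le3\,(e^2K/j)^{j/2},\qquad K=\max\{j,\lceil4m/B\rceil\}. \tag{5}$$

The proof is in Appendix C. Up to a factor $e^{O(j)}$, the bound (5) is $\binom Kj^{1/2}$. This is the root-mean-square size of the degree-$j$ signal in $K$ stored copies, so no compression does much better than storing whole copies.

## IV. Recovery with Bounded Quantum Memory

### A. Challenge: The memory does depend on the secret

When the memory is smaller than one copy, one can argue that its state is nearly the same under $\rho_u$ and $\rho_0$. This is false once a copy fits in the memory. One might instead expand
$$\rho_u^{\otimes T}=2^{-nT}\sum_{S\subseteq[T]}\theta^{|S|}O_u^S \tag{6}$$
and bound each term. But there are $2^T$ terms, and Theorem 2 controls only the degrees up to $j_*$.

We therefore stop expanding at the $j$-th occurrence of $O_u$. Let $H_{j,t}$ be the sum of $O_u^S$ over all $S$ with $|S|=j$ and $\max S=t$, viewed as an operator on the first $t$ copies. Grouping the sets in (6) of size at least $j$ by their first $j$ elements gives
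$$\rho_u^{\otimes T}=2^{-nT}\sum_{|S|<j}\theta^{|S|}O_u^S+\theta^j\sum_{t=1}^T2^{-nt}H_{j,t}\otimes\rho_u^{\otimes(T-t)}. \tag{7}$$

Let $p_u$ and $p_0$ be the distributions of the final record of an $(m,T)$ protocol under $\rho_u$ and $\rho_0$. In the $t$-th remainder term, the first $t$ rounds form an $m$-qubit compression. The later rounds are fed genuine copies of $\rho_u$. They form a channel which depends on $u$ but cannot increase the trace norm. For the terms of degree below $j$, we use that the whole protocol is a measurement. Hence
$$\mathbb E_u\|p_u-p_0\|_1\le\sum_{i=1}^{j-1}\Delta_i(0)+T\theta^j\Delta_j(m). \tag{8}$$

### B. The memory–copy tradeoff

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $r\ge4$, $0<\epsilon\le1/3$ and $T\ge20$. Suppose that an $(m,T)$ protocol learns $\mathbb S_r$ to accuracy $\epsilon$.*

*(a) If $\log T\le cn/L$, then*
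$$m\ge\frac{c\,n^2r^2}{L^2\log T}.$$

*(b) If $\log^2T\le cn/L$, then*
$$m\ge\frac{c\,n^2r^2}{\epsilon^2L^2\log T}.$$

*Proof.* Take $\theta=3\epsilon$ in (1). By Lemma 1, the event $\|\hat\rho-\rho_0\|_1\le\epsilon$ has probability at least $2/3$ under $\rho_0$ and at most $1/3$ under each $\rho_u$. Thus
$$\mathbb E_u\|p_u-p_0\|_1\ge2/3. \tag{9}$$

For small $c$, the hypotheses give $B\gtrsim n/L$ and the corresponding conditions of Theorem 2. Take $j=j_*$, so that $j\ge c_1c_2BN/(24\log T)$. By (4), the first sum in (8) is at most $4/(T^2-1)<1/6$. Comparing (8) with (9) gives
$$T\theta^j\Delta_j(m)>1/2. \tag{10}$$

If $m\le Bj/16$, then (4) bounds the left side of (10) by $4/T\le1/5$. Therefore $m>Bj/16\gtrsim B^2N/\log T$, which proves (a).

For (b) we may assume $\theta\le e^{-2}/2$, since otherwise (a) suffices. The condition $\log^2T\le c_3B$ gives $j\ge4\log T$. If $\theta^2K\le e^{-4}j$, then (5) bounds the left side of (10) by $3Te^{-j}<1/2$. Hence $K>e^{-4}j/\theta^2\ge4j$. This forces $K=\lceil4m/B\rceil$ and $4m/B\ge K/2$. Consequently
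$$m\gtrsim\frac{Bj}{\theta^2}\gtrsim\frac{B^2N}{\epsilon^2\log T}.\qquad∎$$

For $r$ and $T$ polynomial in $n$, part (b) gives $m=\Omega\big(n^2r^2/(\epsilon^2\log^3n\,\log^2r)\big)$. This is the lower bound of Theorem 1.

The average over $u$ in (8) lies outside the norm. The final record is therefore useless even to someone who is told the secret afterwards.

### C. Measurements on separate batches

A *$k$-copy protocol* applies, in each round, an adaptively chosen joint measurement to at most $k$ fresh copies. It keeps only classical information between rounds.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $r\ge4$, $0<\epsilon\le1/3$ and $k\ge20$, and suppose*
$$\log k\le\frac{cn}{L},\qquad k\log k\le\frac{c\,nr^2}{\epsilon^2L}.$$
*Then every $k$-copy protocol that learns $\mathbb S_r$ to accuracy $\epsilon$ uses at least $\frac15\exp\big(cn/(L\log k)\big)$ copies.*

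*Proof.* Take $\theta=3\epsilon$, and apply Theorem 2 with $T=k$ and $j=j_*$. For small $c$ we have $j\ge e^2k\theta^2$.

The matrices $O_u^S$ are orthonormal for the normalized trace. The part of (6) of degree at least $j$ therefore has trace norm at most
$$\Big(\sum_{i\ge j}\binom ki\theta^{2i}\Big)^{1/2}\le\Big(\sum_{i\ge j}e^{-i}\Big)^{1/2}\le2e^{-j/2}.$$
Applying (4) to the lower degrees, every measurement $\Phi$ satisfies
$$\mathbb E_u\|\Phi(\rho_u^{\otimes k}-\rho_0^{\otimes k})\|_1\le e^{-c_2B/4}+2e^{-j/2}\le3e^{-cn/(L\log k)}. \tag{11}$$

Now replace $\rho_u$ by $\rho_0$ one round at a time, starting with the first. When a round is replaced, the earlier record is independent of $u$, and the later rounds contract $\ell_1$ distance. Each replacement thus costs at most the right side of (11), on average over $u$. By (9), the number of rounds is at least $\frac29e^{cn/(L\log k)}$. ∎

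### D. A matching upper bound

**Theorem 5.** *For $0<\epsilon\le1/3$, one joint measurement on $T=O(nr^2\epsilon^{-2}\log(nr/\epsilon))$ copies learns $\mathbb S_r$ to accuracy $\epsilon$. In particular, $O(n^2r^2\epsilon^{-2}\log(nr/\epsilon))$ qubits of memory suffice.*

This statement serves to show that the lower bounds are sharp. The same batch size, with more copies in total, follows from a covering argument and the minimax bounds for shadow tomography recorded in [15, Table 2]. Appendix D gives a direct proof.

## V. Discussion and Conclusion

A small bond dimension makes trace-norm tomography possible with few copies, but in the worst case only if nearly all of them can be held at once. No polynomial increase in the number of copies reduces the required memory by more than logarithmic factors. The obstruction is already present for separable states of bond dimension four. Trace-norm guarantees with little memory must therefore use assumptions beyond the bond dimension.

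**The tradeoff for very many copies.** Theorem 3 locates the memory threshold for polynomial and quasi-polynomial $T$. We have not shown that its factor $1/\log T$ is necessary. It is open whether a memory just below the threshold forces $\exp(\tilde\Omega(n))$ copies, as a batch just below the threshold does.

**Smaller bond dimensions.** Bond dimension one gives product states, which need no quantum memory. Our results do not cover bond dimensions two and three.

## Appendix A: Proof of Lemma 2

Let $\{V_y\}$ list the Kraus operators of all the components of $\Phi$. Each has rank at most $2^m$, and $\sum_yV_y^\dagger V_y=I$. Put $A_y=2^{-BT/2}(V_y^\dagger V_y)^{1/2}$. Then $\sum_y\|A_y\|_F^2=1$, so $\mu$ is a probability distribution by Parseval's identity.

The polar decomposition and Hölder's inequality with exponents $(4,2,4)$ give
$$\|\Phi(2^{-BT}H)\|_1\le\sum_y\|A_yHA_y\|_1\le\sum_y\|A_y\|_F\,\|A_y^{1/2}HA_y^{1/2}\|_F.$$
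The Cauchy–Schwarz inequality now gives (2).

For (3), fix a set $U$ of $s$ copies and a Pauli string $P'$ on their targets. Parseval's identity on the other copies gives
$$\mu\{P:P|_U=P'\}=2^{-Bs}\sum_y\big\|\operatorname{tr}_U\big((P'\otimes I)A_y\big)\big\|_F^2\le2^{m-Bs}.$$
The inequality holds because each Frobenius norm in the sum is at most $\|A_y\|_1\le2^{m/2}\|A_y\|_F$.

The number of Pauli strings on $B$ qubits of weight below $B/16$ is at most $2^{Bh_2(1/16)}3^{B/16}\le2^{B/2}$, where $h_2$ is the binary entropy. Hence $\mu\{U\subseteq R(P)\}\le2^{m-Bs/2}$. Summing over at most $T^s\le2^{Bs/4}$ sets $U$ proves (3). ∎

## Appendix B: Proof of Lemma 3

Let $U=S\cup S'$. The *cell* $(b,a)$ is the set of sites $(t,b)$, with $t\in U$, whose address equals $a$. Let $\beta_{t,b}$ be the value of $\beta_b$ on the keys of copy $t$. Call the site *active* if $\beta_{t,b}=1$.

### A. Typical labels

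Put $\gamma=\lceil\kappa/256\rceil$. A set $W\subseteq U$ is *even in block $b$* if, in each of the $\ell$ key registers of that block, every value occurs an even number of times among the copies in $W$. A block is *good* if it has no even set of size in $[\gamma,5\gamma]$. We require two properties of $\lambda$.

1. For any $\kappa$ copies in $U$, their $\kappa B$ sites meet at least $\kappa B-\kappa B/64$ cells.
2. All but at most $B/256$ blocks are good.

We use the following union bound. If each of $h$ successive events has conditional probability at most $\alpha\le1$, then at least $s$ of them occur with probability at most $2^h\alpha^s$.

For property 1, fix $\kappa$ copies and reveal their addresses one at a time. Each falls in an occupied cell with probability at most $(\kappa-1)/N\le c_1$. The property thus fails with probability at most
$$T^\kappa\,2^{\kappa B}c_1^{\kappa B/64}\le2^{-\kappa B}.$$

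For property 2, fix $W$ of size $h\in[\gamma,5\gamma]$ and one key register. We claim that all multiplicities are even with probability at most $2^{-\gamma}$.

- If $\gamma=1$, at most one choice of the last value makes them even, so the probability is at most $1/N\le1/2$.
- If $\gamma\ge2$, then $h\le\kappa-1\le N/16$. At least $h/2$ values must repeat earlier ones, which has probability at most $2^h16^{-h/2}\le2^{-\gamma}$.

A block therefore fails to be good with probability at most $|U|^{5\gamma}2^{-\gamma\ell}\le2^{-512\gamma}$. Blocks are independent, so property 2 fails with probability at most $2^B2^{-2\gamma B}\le2^{-\gamma B}$.

The two failure probabilities sum to at most $2e^{-c_2\kappa B}$. From now on, fix labels with both properties.

### B. Averaging over the directions

For fixed tables $f$, define
$$\mathcal M_f(A)=\mathbb E_w\big[O_{u,\lambda}^SA\,O_{u,\lambda}^{S'}\big].$$
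This is a self-adjoint contraction for the inner product $\langle\cdot,\cdot\rangle$. Put $\mathcal N=\mathbb E_f|\mathcal M_f|$. Then $0\preceq\mathcal N\preceq I$, and it suffices to bound $\langle A,\mathcal NA\rangle$.

Let $g\in SU(2)$ act on the $2\times2$ matrices $F$ at site $(t,b)$ by
$$F\mapsto gFg^\dagger\ \ (t\in S\cap S'),\qquad F\mapsto gF\ \ (t\in S\setminus S'),\qquad F\mapsto Fg^\dagger\ \ (t\in S'\setminus S).$$
Let $\pi_{b,a}$ be the tensor product of these representations over the active sites of cell $(b,a)$.

The directions are independent, so $\mathcal M_f$ is a tensor product over cells, with the identity on the copies outside $U$. Up to a phase, the factor of a cell is $\mathbb E_w\pi_{b,a}(\mathrm i\,w\cdot\sigma)$ tensored with a unitary on the inactive sites.

The element $\mathrm i\,w\cdot\sigma$ is uniform in the conjugacy class of $\operatorname{diag}(\mathrm i,-\mathrm i)$. By Schur's lemma, its average in the irreducible representation of dimension $d$ is the scalar $\sin(d\pi/2)/d$. This has modulus at most $1/3$ when $d\ge2$.

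Let $\Pi^Z_{b,a}$ project onto the vectors fixed by $\pi_{b,a}(e^{\mathrm i\phi Z})$ for all $\phi$. Its range contains all invariant vectors, so
$$\mathcal N\preceq\mathcal N^Z:=\mathbb E_f\bigotimes_{b,a}\frac{I+2\Pi^Z_{b,a}}3. \tag{12}$$
The subgroup $e^{\mathrm i\phi X}$ gives an operator $\mathcal N^X\succeq\mathcal N$ in the same way.

Tensor products of matrix units diagonalize $\mathcal N^Z$. Indeed, $e^{\mathrm i\phi Z}$ multiplies the matrix unit at site $(t,b)$ by $e^{\mathrm i\phi q_{t,b}}$ for an integer *charge* $q_{t,b}$. If $t\in S\triangle S'$, the charge is $\pm1$. If $t\in S\cap S'$, it is nonzero exactly for off-diagonal units. The corresponding eigenvalue of $\mathcal N^Z$ is
$$\mathbb E_f\prod_{b,a}\Big(\frac13+\frac23\mathbf 1\{Q_{b,a}=0\}\Big),\qquad Q_{b,a}=\sum_{(t,b)\in\text{cell }(b,a)}q_{t,b}\,\beta_{t,b}. \tag{13}$$

### C. Averaging over the tables

We claim that (13) is at most $e^{-c_2\kappa B}$ whenever some $\kappa$ copies in $U$ contain at least $\kappa B/32$ sites of nonzero charge.

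By property 1, those sites meet at least $\kappa B/64$ cells, which we call *charged*. At most $\kappa$ of these cells lie in any one block. Hence at least $B/128$ blocks contain at least $\lceil\kappa/128\rceil\ge2\gamma-1$ charged cells. By property 2, at least $B/256$ of these blocks are good.

Fix such a block $b$. Let $W_0$ be a largest even set of size less than $\gamma$, possibly empty. Then $U\setminus W_0$ has no nonempty even subset of size at most $4\gamma$. Its union with $W_0$ would contradict either maximality or goodness.

If $W$ is not even, then $\bigoplus_{t\in W}\beta_{t,b}$ is a nonzero linear form in the table entries, and so it is uniform. Thus the bits $\beta_{t,b}$, for $t\in U\setminus W_0$, are uniform and $4\gamma$-wise independent.

Choose $\gamma$ charged cells of this block that contain no copy from $W_0$. For each of them, $Q=Q_{b,a}$ is a nonconstant affine function of four-wise independent signs. Therefore $v=\mathbb EQ^2>0$ and $\mathbb EQ^4\le3v^2$. It follows that
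$$\mathbf 1\{Q=0\}\le\Big(1-\frac{Q^2}{3v}\Big)^2,\qquad\mathbb E\Big(1-\frac{Q^2}{3v}\Big)^2\le\frac23.$$

Substitute these polynomials into the $\gamma$ chosen factors of (13), and bound the other factors of the block by one. The product has degree at most $4\gamma$ in the bits, and distinct cells involve distinct bits. Its expectation therefore factorizes and is at most $(7/9)^\gamma$.

Different blocks have independent tables. Hence (13) is at most $(7/9)^{\gamma B/256}\le e^{-c_2\kappa B}$, which proves the claim. The same claim holds for $\mathcal N^X$, with matrix units taken in the eigenbasis of $X$.

### D. Conclusion

Suppose that $P$ exposes at least $\kappa$ copies, and select $\kappa$ of them. Every site of a copy in $S\triangle S'$ has nonzero charge for both axes. A selected copy in $S\cap S'$ has at least $B/16$ nonidentity factors. Among these, $X$ and $Y$ are off-diagonal for the $Z$ axis, while $Y$ and $Z$ are off-diagonal for the $X$ axis. So, for one of the two axes, $P$ lies in the span of the eigenvectors covered by the claim.

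Split the Pauli expansion of $A$ accordingly as $A=A_0+A_Z+A_X$, where $A_0$ collects the strings that expose fewer than $\kappa$ copies. Since $\mathcal N\succeq0$,
$$\begin{aligned}\langle A,\mathcal NA\rangle&\le3\big(\|A_0\|_F^2+\langle A_Z,\mathcal N^ZA_Z\rangle+\langle A_X,\mathcal N^XA_X\rangle\big)\\&\le3\|A_0\|_F^2+3e^{-c_2\kappa B}\|A\|_F^2.\qquad∎\end{aligned}$$

## Appendix C: Proof of Theorem 2

Put $\kappa=\lceil12j\log T/(c_2B)\rceil$. The hypotheses give $\kappa-1\le\min\{c_1N,j/2\}$, $2j\le2nr^2$ and $T\le2^{B/4}$.

Fix $\Phi$ and $\mathcal S$. For each $\lambda$, the map $\Phi_\lambda(H)=\Phi(|\lambda\rangle\langle\lambda|\otimes H)$ is an $m$-qubit compression of the targets. Let $A_y$ and $\mu$ be given by Lemma 2 for $\Phi_\lambda$. They depend on $\lambda$ but not on $u$. By convexity and (2),
$$\Big(\mathbb E_u\Big\|\Phi\Big(2^{-nT}\sum_{S\in\mathcal S}O_u^S\Big)\Big\|_1\Big)^2\le\sum_{S,S'\in\mathcal S}\mathbb E_\lambda\sum_y\mathbb E_u\langle A_y,O_{u,\lambda}^SA_yO_{u,\lambda}^{S'}\rangle.$$

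Apply Lemma 3 to each of the at most $T^{2j}$ pairs. On the exceptional labels of a pair, the sum over $y$ has modulus at most one.

If $P$ exposes fewer than $\kappa$ copies for the pair $(S,S')$, then $S\cap S'\cap R(P)$ has size $j-h$ for some $h<\kappa$. The pair is determined by this subset of $R(P)$ and by $h$ further elements of each set. Hence the right side above is at most
$$5T^{2j}e^{-c_2\kappa B}+3\sum_{h=0}^{\kappa-1}T^{2h}\,\mathbb E_\lambda\mathbb E_{P\sim\mu}\binom{|R(P)|}{j-h}. \tag{14}$$
By the choice of $\kappa$, the first term is at most $5T^{-4j}e^{-c_2B/2}$.

*Proof of (4).* Suppose $m\le Bj/16$. By (3) and $h\le j/2$, the second term of (14) is at most
$$6T^j2^{m-Bj/8}\le6T^j2^{-Bj/16}\le6T^{-4j}e^{-c_2B/2}.$$
Add the two terms and take the square root.

*Proof of (5).* The condition $\log^2T\le c_3B$ gives $T^{2(\kappa-1)}\le e^j$. Let $\xi=\max\{|R(P)|,K\}$. Since $j\le K$ and $BK/4\ge m$, the bound (3) yields
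$$\mathbb E(\xi/K)^j\le\mathbb E(\xi/K)^K\le1+\mathbb E\binom{|R(P)|}K\le2.$$
Also $\sum_{s\le j}\binom{|R(P)|}s\le(e\xi/j)^j$. Thus (14) is at most $1+6(e^2K/j)^j\le9(e^2K/j)^j$. ∎

## Appendix D: Proof of Theorem 5

### A. Covering MPO states in the trace norm

We first show that, for $0<\delta\le1/2$, the set $\mathbb S_r$ has a trace-norm $\delta$-net of size $M$ with
$$\log M\lesssim nr^2\log(nr/\delta). \tag{15}$$

Let $\eta=\delta/(4nr)$. Starting from $H_0=\rho$ and $\mathcal V_0=\mathbb C$, we construct matrices $H_i$ and spaces $\mathcal V_i$ of operators on the first $i$ qubits. We maintain that $\dim\mathcal V_i\le r$, that the left factors of $H_i$ at cut $i$ lie in $\mathcal V_i$, and that $H_i$ has rank at most $r$ at all later cuts.

The left factors of $H_{i-1}$ at cut $i$ span a subspace of $\mathcal V_{i-1}\otimes\mathbb C^{2\times2}$ of dimension at most $r$. By Auerbach's lemma and the Hahn–Banach theorem, this subspace has a basis $E_s$ of unit trace norm with dual functionals $\varphi_s$ of norm one. Therefore
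$$H_{i-1}=\sum_sE_s\otimes(\varphi_s\otimes\mathrm{id})(H_{i-1}),\qquad\|(\varphi_s\otimes\mathrm{id})(H_{i-1})\|_1\le\|H_{i-1}\|_1.$$

Replace each $E_s$ by a nearest point in a fixed $\eta$-net of the unit ball of $\mathcal V_{i-1}\otimes\mathbb C^{2\times2}$. Such a net needs at most $(3/\eta)^{8r}$ points. Call the result $H_i$, and let $\mathcal V_i$ be the span of the chosen points. We have applied a linear map on the first $i$ qubits, so later ranks do not grow. Moreover $\|H_i-H_{i-1}\|_1\le r\eta\|H_{i-1}\|_1$.

It follows that $\|H_n-\rho\|_1\le(1+r\eta)^n-1\le\delta/2$. Finally, round $H_n$ within $\mathcal V_n$ to accuracy $\delta/2$. Each of the $n$ steps selects at most $r$ points from a net determined by the earlier steps, which gives (15). After changing $\delta$ by a constant factor, we may take the net to consist of full-rank states $\rho_1,\dots,\rho_M$.

### B. The measurement

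The following is an operator version of the telescoping argument of Yang and Barron [23]. For $\Lambda\succ0$, the derivative of the matrix logarithm is
$$\mathcal D_\Lambda(H)=\int_0^\infty(\Lambda+s)^{-1}H(\Lambda+s)^{-1}\,ds.$$
It is a positive map with $\mathcal D_\Lambda(\Lambda)=I$. Put $\Gamma_i=\rho_i^{1/2}$ and $\Lambda_k=\sum_i\Gamma_i^{\otimes k}$. The protocol picks $k$ uniformly from $\{0,\dots,T-1\}$, measures $k$ copies with the POVM $\{\mathcal D_{\Lambda_k}(\Gamma_i^{\otimes k})\}_i$, and outputs $\rho_i$.

Suppose first that $\rho$ belongs to the net. Let $\Gamma=\rho^{1/2}$ and $F_k=\operatorname{tr}(\rho^{\otimes k}\log\Lambda_k)$. Operator concavity of the logarithm gives
$$\log\Lambda_{k+1}\preceq\log(\Lambda_k\otimes\Gamma)+\mathcal D_{\Lambda_k\otimes\Gamma}(\Lambda_{k+1})-I.$$
Take the expectation in $\rho^{\otimes(k+1)}$, using an eigenbasis of $\Gamma$ for the last copy and the identity $\mathcal D_{z\Lambda}=z^{-1}\mathcal D_\Lambda$ for $z>0$. This gives
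$$F_{k+1}-F_k\le\operatorname{tr}(\rho\log\Gamma)+\mathbb E[\operatorname{tr}(\Gamma\Gamma_i)\mid k]-1.$$

We have $F_0=\log M$. Since $\Lambda_T\succeq\Gamma^{\otimes T}$, operator monotonicity gives $F_T\ge T\operatorname{tr}(\rho\log\Gamma)$. Summing over $k$, we obtain
$$\mathbb E\|\rho-\rho_i\|_1^2\le4\,\mathbb E\|\Gamma-\Gamma_i\|_F^2=8\,\mathbb E[1-\operatorname{tr}(\Gamma\Gamma_i)]\le\frac{8\log M}T.$$

Take $\delta=1/(10T)$ and $T=\lceil Cnr^2\epsilon^{-2}\log(nr/\epsilon)\rceil$ with $C$ large. By (15) and Markov's inequality, the error exceeds $\epsilon/2$ with probability at most $1/5$.

A general $\rho\in\mathbb S_r$ is within $\delta\le\epsilon/2$ of a net point. Replacing it by that point changes the probability of any event by at most $T\delta=1/10$. The protocol therefore has error at most $\epsilon$ with probability at least $7/10$. ∎
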